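# The Critical Noise-Density Ratio for Recursive Identification of ARMA Models with Binary-Valued Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Wang, Guo and Zhao identify ARMA models from binary-valued observations by coupling a projected parameter estimator with an output predictor. Their convergence theorem requires very small autoregressive coefficients, although their simulations succeed well outside that range. This paper determines where the algorithm really stops working. Each autoregressive polynomial has a critical ratio $\kappa_*$. If the noise density varies by a factor less than $\kappa_*$ over the operating interval, the estimates converge for every persistently exciting input, with mean square rate $O(1/k)$ for a suitable step size. If any larger factor is allowed, some noise law and periodic input make the probability of convergence zero. For one pole $a$, the critical ratio is $(1+\sqrt{1-a^2})^2/a^2$. Moreover, for every admissible noise law, every system that is not FIR has an input on which the algorithm fails.

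**Key words:** ARMA models, binary-valued observations, positive realness, convergence, non-convergence.

## 1 Introduction

A binary sensor reports only on which side of a threshold a noisy signal lies. Identification from such data was developed by Wang, Zhang and Yin (2003), and is now well understood for finite impulse response (FIR) systems. Guo and Zhao (2013) introduced a recursive projection algorithm that converges under persistent excitation. Wang, Hu and Zhao (2021) proved the rate $O(1/k)$. Li, Shao, Zhang and Zhao (2026) obtained asymptotic efficiency without projection.

For systems with poles, Marelli, You and Fu (2013) used the likelihood, Yu, You and Xie (2016) used adjustable quantizers, and Liu, Wang and Zhao (2025) used Gaussian inputs. Wang et al. (2023) and Li et al. (2024) kept a fixed threshold and general inputs, and put predicted outputs into the regressor of the FIR algorithm. The convergence condition of Li et al. (2024) involves the pole radius, the excitation level, the signal bounds, and the extreme values $f_M,f_m$ of the noise density. Their example satisfying it has a pole at $-0.02$, but they also observe convergence with a pole at $-0.4$. Which part of the condition belongs to the algorithm, and which part to its proof?

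Classical theory suggests an answer. With unquantized outputs, the algorithm is a gradient form of the output-error method of Landau (1976), and strict positive realness (SPR) suffices (Ljung, 1977). Counterexamples for related schemes without positive realness go back to Ljung, Söderström and Gustavsson (1975). The closest work on nonlinear sensors is Wigren (1997), who gives sufficient circle criteria for Wiener models in terms of bounds on the slope of the nonlinearity.

We show that SPR does not suffice for a binary sensor, and we find the boundary that replaces it. The contributions are as follows.

i) A critical ratio $\kappa_*$, depending only on the autoregressive polynomial, is introduced. Almost sure convergence and the rate $O(1/k)$ are proved when $f_M/f_m<\kappa_*$. This contains the condition of Li et al. (2024) and goes beyond the circle-type bound.

ii) The constant $\kappa_*$ is shown to be optimal for every individual system, of any orders. The main step turns one signal violating a dissipation inequality into an input that makes the true parameter repelling.

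iii) For any prescribed noise law, such as the Gaussian, every non-FIR system is shown to have an input on which the algorithm fails almost surely. The boundary $\kappa_*$ remains exact for that law when the model has enough input coefficients and no zeros on the unit circle.

Section 2 states the problem, Section 3 recalls the algorithm, and Section 4 gives the results. Section 5 contains examples and Section 6 concludes.

## 2 Problem formulation

Consider
$$
D(z)y_k=B(z)u_k,\qquad s_k=I_{\{y_k+d_k\le C\}}, \tag{1}
$$
where $z$ is the delay operator and
$$
D(z)=1-a_1z-\dots-a_pz^p,\qquad B(z)=b_1+\dots+b_qz^{q-1}.
$$
Here $p,q\ge1$, $a_p\ne0$, and $D,B$ are coprime. Put $n=p+q$ and
$$
\theta=[a_1,\dots,a_p,b_1,\dots,b_q]^\top,\qquad
\phi_k=[y_{k-1},\dots,y_{k-p},u_k,\dots,u_{k-q+1}]^\top,
$$
so that $y_k=\phi_k^\top\theta$. For a scalar sequence $x$, write $[x]_k=[x_k,\dots,x_{k-n+1}]^\top$. Inputs and initial values are deterministic. The first four assumptions follow Li et al. (2024).

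**Assumption 1.** $D$ has no zero in $|z|\le1$.

**Assumption 2.** $\theta$ lies in a known convex compact set $\Theta$ of parameters satisfying Assumption 1.

**Assumption 3.** The $d_k$ are i.i.d. with mean zero, known distribution function $F$, and continuous positive density $f$.

**Assumption 4.** The input is bounded, and $\sum_{i=k}^{k+m-1}[u]_i[u]_i^\top\ge\delta_1I$ for some $m$, some $\delta_1>0$ and all $k$.

**Lemma 1.** *There are $\varepsilon_0,c>0$ and $\lambda\in(0,1)$ with the following property. If $x_k=\sum_{i=1}^pa_{i,k}x_{k-i}+v_k$ and $|a_{i,k}-a_i|\le\varepsilon_0$ for $k>j$, then*
$$
|x_k|\le c\lambda^{k-j}\max_{0\le i<p}|x_{j-i}|+c\sum_{l=j+1}^k\lambda^{k-l}|v_l|.
$$

Indeed, the companion matrix of $D$ is a strict contraction in some norm, and so are all nearby matrices.

For finitely supported real sequences $x,x'$ on $\mathbb Z$ and weights $w_k$, define the nonsymmetric form
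$$
\langle x,x'\rangle_w=\sum_kw_k(Dx)_k\,x'_k .
$$
Let $W_+(x)$ and $W_-(x)$ be the sums of the positive and negative parts of the numbers $x_k(Dx)_k$. Both are nonnegative.

**Definition 1.** The *critical ratio* of $D$ is
$$
\kappa_*=\inf\{W_+(x)/W_-(x):\ x\text{ finitely supported},\ W_-(x)>0\}.
$$

It is finite, as is seen by taking $x_0=1$, $x_p=a_p/2$ and all other entries zero. For $0<c_1\le c_2$,
$$
\min_{c_1\le w_k\le c_2}\langle x,x\rangle_w=c_1W_+(x)-c_2W_-(x). \tag{2}
$$

## 3 Identification algorithm

Let $\Pi_\Theta$ be the Euclidean projection onto $\Theta$, and let $\gamma>0$ and $\hat\theta_0\in\Theta$. The algorithm of Li et al. (2024) is
$$
\begin{aligned}
\hat\theta_k&=\Pi_\Theta\Big\{\hat\theta_{k-1}+\frac\gamma k\hat\phi_k(\hat F_k-s_k)\Big\},&
\hat F_k&=F(C-\hat\phi_k^\top\hat\theta_{k-1}),\\
\hat\phi_k&=[\hat y_{k-1},\dots,\hat y_{k-p},u_k,\dots,u_{k-q+1}]^\top,&
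\hat y_k&=\hat\phi_k^\top\hat\theta_k .
\end{aligned}\tag{3}
$$
Write $e_k=\hat\theta_k-\theta$, $\tilde y_k=\hat y_k-y_k$ and $F_k=F(C-y_k)=Es_k$. Let $\hat a_i^k$ be the estimate of $a_i$ in $\hat\theta_k$. Subtracting (1) from the predictor gives
$$
(D\tilde y)_k=\hat\phi_k^\top e_k, \tag{4}
$$
$$
\tilde y_k-\sum_{i=1}^p\hat a_i^k\tilde y_{k-i}=\phi_k^\top e_k. \tag{5}
$$

**Assumption 5.** The vectors $\hat\phi_k$ are bounded by a deterministic constant. There is a compact interval $J$, the *operating interval*, which contains $y_k$ and $\hat y_k$ after some deterministic time.

Let $f_M$ and $f_m$ be the maximum and minimum of $f(C-y)$ over $y\in J$.

**Remark 1.** Li et al. (2024, Remarks 7 and 8) also use these bounds. We list them as an assumption because products of stable matrices need not be stable. They hold for some $J$ if $\sum_i|a_i|<1$ throughout $\Theta$, and hence always when $p=1$.

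If $\Theta$ lies in a ball of radius $\varepsilon\le\varepsilon_0$ about $\theta$, then (5) and Lemma 1 give $\tilde y_k=O(\varepsilon+\lambda^k)$. So any $J$ whose interior contains the limit points of $y_k$ is an operating interval once $\Theta$ is small enough.

## 4 Properties of the identification algorithm

**Lemma 2** (Chen and Guo, 1987; see Li et al., 2024, Lemma 3). *Under Assumption 4 there are $N_0$ and $\delta>0$ such that $\sum_{i=k}^{k+N_0-1}\phi_i\phi_i^\top\ge N_0\delta I$ for all $k\ge 1$.*

The next lemma evaluates $\kappa_*$. With supremum norms taken on the unit circle, put
$$
K(t)=\Big(\frac{1+\sqrt{1-t^2}}{t}\Big)^2,\qquad
\mu=\inf_{c>0}\|1-cD\|_\infty,\qquad
\nu=\Big\|\frac{1-D}{1+D}\Big\|_\infty .
$$

**Lemma 3.** *We have $\kappa_*>1$ if and only if $D$ is SPR, that is, $\operatorname{Re}D>0$ on the unit circle. In that case*
$$
\nu^{-2}\le K(\mu)\le\kappa_*\le K(\nu)<4\nu^{-2}.
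$$
*If $p=1$, then $\kappa_*=K(|a_1|)$, and weights alternating between two positive values of ratio greater than $\kappa_*$ give $\langle x,x\rangle_w<0$ for some $x$.*

The proof is in Appendix A.

For a $T$-periodic input, take $y_k,\phi_k$ in their periodic steady state, and let $\psi_k$ be the periodic solution of $D(z)\psi_k=\phi_k$. Put
$$
H=\frac1T\sum_{k=1}^Tf(C-y_k)\,\phi_k\psi_k^\top .
$$

**Definition 2.** A periodic input is *repelling* if it satisfies Assumption 4 and $H$ has an eigenvalue with negative real part.

**Lemma 4.** *Let Assumptions 1–3 hold and let the input be repelling. Then, for any $\gamma>0$ and any initial values:*

*(i) if $\theta$ is interior to $\Theta$, then $P(\hat\theta_k\to\theta)=0$;*

*(ii) if $\Theta$ is a sufficiently small ball centred at $\theta$, then also $\liminf_kE\|e_k\|^2>0$.*

The proof is in Appendix B. Part (i) is in the spirit of Pemantle (1990) and Brandière and Duflo (1996). We prove it directly, because here the recursion has memory and $f$ is only continuous.

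Let $\Delta=1-z$ and $M_m(x)=\big(\langle\Delta^ix,\Delta^jx\rangle_w\big)_{0\le i,j<m}$.

**Lemma 5.** *Let $w$ be positive and periodic, and let $\langle x,x\rangle_w<0$ for some finitely supported $x$. For every $m\ge1$ and every nonzero real polynomial $V$, there is a finitely supported $\xi$ with $\det M_m(V\xi)<0$.*

The proof is in Appendix C.

**Theorem 1 (Convergence).** *Under Assumptions 1–5, suppose that*
$$
f_M/f_m<\kappa_*. \tag{6}
$$
*Then, for every $\gamma>0$, $\hat\theta_k\to\theta$ almost surely and in mean square.*

*Proof.* By (6) and Lemma 3, $D$ is SPR, so
$$
\alpha=\Big(f_m-\frac{f_M}{\kappa_*}\Big)\min_{|z|=1}\operatorname{Re}D(z)>0 .
$$
We have $W_-\le W_+/\kappa_*$. Parseval's identity gives $W_+\ge W_+-W_-\ge\|x\|^2\min\operatorname{Re}D$. Hence, by (2),
$$
\langle x,x\rangle_w\ge\alpha\|x\|^2\quad\text{whenever } f_m\le w_k\le f_M. \tag{7}
$$

All constants below are deterministic. Assumption 5 gives $e_k-e_{k-1}=O(1/k)$. Then (4) and Lemma 1 give
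$$
|\tilde y_k|\le c\|e_k\|+O(1/k). \tag{8}
$$
By the mean value theorem, for large $k$ we have $\hat F_k-F_k=-w_k\tilde y_k+O(1/k)$ with $w_k\in[f_m,f_M]$. Since the projection is nonexpansive, (3) and (4) yield
$$
\|e_k\|^2\le\|e_{k-1}\|^2-\frac{2\gamma}kw_k\tilde y_k(D\tilde y)_k+\chi_k+O(k^{-2}), \tag{9}
$$
where $\chi_k=\frac{2\gamma}k\hat\phi_k^\top e_{k-1}(F_k-s_k)$ is a martingale difference.

Fix a multiple $N$ of $N_0$. Let $I_j=\{jN+1,\dots,(j+1)N\}$ and $e=e_{jN}$. From now on $c$ denotes constants independent of $N$, while the $O$-terms may depend on $N$.

Apply (7) to the sequence equal to $\tilde y$ on $I_j$ and zero elsewhere. Within $I_j$, this truncation changes $D\tilde y$ only at the first $p$ times. By (8),
$$
\sum_{k\in I_j}w_k\tilde y_k(D\tilde y)_k\ge\alpha\sum_{k\in I_j}\tilde y_k^2-c\|e\|^2-O(1/j).
$$
On $I_j$, equation (5) reads $\phi_k^\top e=\tilde y_k-\sum_i\hat a_i^{jN}\tilde y_{k-i}+O(1/j)$. Put $\Lambda=1+\max_\Theta\sum_i|a_i|$. Lemma 2, Young's convolution inequality and (8) give
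$$
N\delta\|e\|^2\le\Lambda^2\sum_{k\in I_j}\tilde y_k^2+c\|e\|^2+O(1/j).
$$
Sum (9) over $I_j$, using $1/k=1/(jN)+O(j^{-2})$. This gives
$$
\|e_{(j+1)N}\|^2\le\Big(1-\frac{\eta}{j}\Big)\|e_{jN}\|^2+\sum_{k\in I_j}\chi_k+O(j^{-2}),
\qquad \eta=2\gamma\Big(\frac{\alpha\delta}{\Lambda^2}-\frac cN\Big). \tag{10}
$$

Choose $N$ so that $\eta>0$. By the almost-supermartingale theorem of Robbins and Siegmund (1971), almost surely $\|e_{jN}\|^2$ converges and $\sum_j\|e_{jN}\|^2/j<\infty$. The limit is therefore zero. Since the increments tend to zero, $e_k\to0$ almost surely. Bounded convergence gives the mean square statement. ∎

**Theorem 2 (Convergence rate).** *In the setting of Theorem 1, if $\gamma>\Lambda^2/(2\alpha\delta)$, then $E\|e_k\|^2=O(1/k)$.*

*Proof.* Choose $N$ so that $\eta>1$. By (10), $r_j=E\|e_{jN}\|^2$ satisfies $r_{j+1}\le(1-\eta/j)r_j+O(j^{-2})$. Induction gives $r_j=O(1/j)$. Within a block, $e_k$ changes by $O(1/j)$. ∎

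**Remark 2.** In their notation, the condition of Li et al. (2024) is
$$
f_m\delta>f_M\sqrt{g(h)}\,MM_2(M_2+2M_1)/(1-h_1),
$$
where $g(h)\ge\sum a_i^2$, $M\ge\sqrt p$, $0<h_1<1$ and $\delta\le M_2^2$. It implies $\mu\le\sum|a_i|<f_m/f_M$. By Lemma 3 it therefore implies $(f_M/f_m)^2<\kappa_*$, which is stronger than (6).

For the converse we parametrize periodic experiments. Given a periodic sequence $\xi$, take $u=D^2\xi$. Then
$$
y=BD\xi,\qquad \phi_k=S[D\xi]_k,\qquad \psi_k=S[\xi]_k ,
$$
where the rows of $S$ are the coefficient vectors of $zB,\dots,z^pB,D,\dots,z^{q-1}D$. This Sylvester matrix is invertible, because $D$ has degree $p$ and is coprime to $zB$.

Let $P_0,\dots,P_{n-1}$ be any basis of the real polynomials of degree less than $n$. Take $w_k=f(C-y_k)$, and sum the form over one period. Then $H$ is congruent to $(\langle P_i\xi,P_j\xi\rangle_w)$, and
$$
\det\big(\langle P_i\xi,P_j\xi\rangle_w\big)<0\quad\Longrightarrow\quad u=D^2\xi\text{ is repelling}. \tag{11}
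$$
Indeed, $\det H<0$ forces a negative eigenvalue. It also forces the $[\xi]_k$ to span $\mathbb R^n$. The $[u]_k$ then span as well, since $D$ is invertible on periodic sequences.

**Theorem 3 (Optimality of the critical ratio).** *Consider any system (1) satisfying Assumption 1. Let $\kappa>\max(1,\kappa_*)$, and let $J$ be a compact interval with $0$ in its interior. There are a noise law satisfying Assumption 3 with $f_M/f_m\le\kappa$ on $J$, and a repelling input whose steady-state output lies in the interior of $J$.*

*In particular, when $\Theta$ is a small ball centred at $\theta$, Assumptions 1–5 hold, but $P(\hat\theta_k\to\theta)=0$ and $\liminf_k E\|e_k\|^2>0$.*

*Proof.* Choose $x$ with $W_+(x)<\kappa W_-(x)$. On an interval containing its support, put $w_k=\kappa$ where $x_k(Dx)_k<0$ and $w_k=1$ elsewhere. Extend $w$ periodically. Then $\langle x,x\rangle_w<0$, and Lemma 5 gives a finitely supported $\xi$ with $\det M_n(\xi)<0$.

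Repeat $\xi$ with a period $T>2n$ that is a multiple of the period of $w$ and is so long that the copies do not interact. The matrix summed over one period is unchanged. Scale $\xi$ so that $y=BD\xi$ lies in the interior of $J$.

Since $T>2\deg(BD)$, the values $y_1,\dots,y_T$ are linear functionals of $\xi$ with different supports. A small perturbation of $\xi$ thus makes them distinct, while keeping the determinant negative.

Choose a continuous $g:J\to[1,\kappa]$ with $g(y_k)=w_k$. Put $f(C-y)=c\,g(y)$ on $J$, with $c$ so small that this piece has mass less than one. Extend it to a continuous positive density, placing the remaining mass so that the mean is zero. By (11), the input is repelling. The last assertion follows from Remark 1 and Lemma 4. ∎

Theorem 3 chooses the noise law. The next theorem takes it as given.

**Theorem 4 (Prescribed noise).** *Let Assumptions 1 and 3 hold.*

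*(i) Every system (1) has a repelling input.*

*(ii) Let $J$ be a nondegenerate compact interval on which $f_M/f_m>\kappa_*$. There is an integer $T_0$, depending only on $D$ and $f_M/f_m$, with the following property. If $p+q>T_0$ and $B$ has no zero on the unit circle, there is a repelling input whose steady-state output lies in the interior of $J$. For $p=1$ one can take $T_0=2$.*

*Proof.* (i) Take $T>2(n+p)$ and a $T$-periodic $\xi$. The vector $\psi_0=S[\xi]_0$ can be prescribed freely, and $y_0=\bar b^\top\psi_0$ with $\bar b=[0,\dots,0,b_1,\dots,b_q]^\top\ne0$.

The last column $\bar s$ of $S$ has $b_q$ in position $p$, $-a_p$ in position $n$, and zeros elsewhere. It is not parallel to $\bar b$: position $p$ would force $b_q=0$, and position $n$ would then force $a_p=0$. So we can choose $\psi_0$ with $y_0=0$ and $\bar s^\top\psi_0\ne0$.

The entry $\xi_{1-n-p}$ does not affect $\psi_0$, and it enters $\phi_0$ with coefficient $-a_p\bar s$. Choose it so that $\phi_0^\top\psi_0<0$.

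Now perturb $\xi$ within the hyperplane $y_0=0$ so that $y_1,\dots,y_{T-1}$ and all discrete Fourier coefficients of $\xi$ are nonzero. This is possible because none of these functionals has the same support as $y_0$. The input then satisfies Assumption 4. Replacing $\xi$ by $t\xi$ gives
$$
\frac T{t^2}\operatorname{tr}H=f(C)\phi_0^\top\psi_0+\sum_{k=1}^{T-1}f(C-ty_k)\phi_k^\top\psi_k .
$$
The function $\sum_{k=1}^{T-1}f(C-ty_k)$ is integrable over $t>0$, so it takes arbitrarily small values. Hence $\operatorname{tr}H<0$ for some $t$, and that input is repelling.

(ii) Choose $x$ with $W_+(x)/W_-(x)<f_M/f_m$. Use two interior points of $J$ at which $f(C-\cdot)$ is close to $f_M$ and $f_m$. As in Theorem 3, we obtain a $T_0$-periodic sequence $y^0$ such that $w_k=f(C-y_k^0)$ gives $\langle x,x\rangle_w<0$. For $p=1$, Lemma 3 allows $T_0=2$.

Perturb $y^0$ slightly so that its $T_0$ Fourier coefficients are nonzero, and let $\xi^0$ be the $T_0$-periodic solution of $BD\xi^0=y^0$. Put $V=1-z^{T_0}$ and $m=n-T_0$. Lemma 5 gives a finitely supported $\xi^1$ with $\det M_m(V\xi^1)<0$. Repeat $\xi^1$ with a long period $NT_0$, and set $\xi=\xi^0+\varepsilon\xi^1$.

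In (11), use the basis
$$
1,z,\dots,z^{T_0-1},\ V,V\Delta,\dots,V\Delta^{m-1}.
$$
Note that $V\xi=\varepsilon V\xi^1$. Divide the last $m$ rows and columns by $\varepsilon$ and let $\varepsilon\to0$. The actual weights tend to $w$, and the matrix tends to
$$
\begin{bmatrix}NH_0&X\\Y&M_m(V\xi^1)\end{bmatrix},
\qquad H_0=(\mathbf DZ)^\top\operatorname{diag}(w)\,Z .
$$
Here $X,Y$ do not depend on $N$, $Z=(\xi^0_{k-j})$ is an invertible $T_0\times T_0$ circulant, and $\mathbf D$ is the circulant representing $D$.

We have $\det\mathbf D=\prod_{\zeta^{T_0}=1}D(\zeta)>0$, since $D(\pm1)>0$ and the other factors are nonzero conjugate pairs. Thus $\det H_0>0$. The determinant of the block matrix is a polynomial in $N$ with leading coefficient $\det H_0\det M_m(V\xi^1)<0$. Take $N$ large and then $\varepsilon$ small, and apply (11). ∎

**Corollary 1 (Gaussian noise).** *Let $p=1$, $d_k\sim N(0,\sigma^2)$ and $J=[C-L,C+L]$. If*
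$$
|a_1|\cosh\big(L^2/(4\sigma^2)\big)<1,
$$
*then the algorithm converges whenever Assumptions 1–5 hold. If the left side exceeds $1$, $q\ge2$, and $B$ has no zero on the unit circle, then there is a repelling input with steady-state output inside $J$.*

*Proof.* Here $f_M/f_m=e^{L^2/(2\sigma^2)}$. For $\kappa\ge1$, the inequality $\kappa<K(|a_1|)$ is equivalent to $|a_1|<2\sqrt\kappa/(1+\kappa)$, and likewise for the reverse inequality. Apply Lemma 3 and Theorems 1 and 4. ∎

## 5 Examples

The following examples are direct calculations rather than simulations.

### 5.1 The case $[a_1,b_1]^\top=[-0.4,0.4]^\top$

This is the second system simulated by Li et al. (2024), with $C=0$ and $d_k\sim N(0,2)$. Take $\Theta=[-0.5,0.5]^2$. Lemma 3 gives $\kappa_*\approx22.96$.

*(1) Their input $5,0,5,0,\dots$* At the times when $u_k=5$, we have $|\hat y_k|\le0.25|\hat y_{k-2}|+2.5$. At the other times, $|\hat y_k|\le0.5|\hat y_{k-1}|$. The same bounds hold for $y_k$, so $J=[-3.5,3.5]$ is an operating interval. There $f_M/f_m=e^{3.5^2/4}\approx21.38<\kappa_*$. Theorem 1 proves convergence in this experiment, which their theorem does not cover.

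*(2) The input $15,11,2,15,11,2,\dots$* The steady state is as follows.

| $u_k$ | $y_k$ | $f(-y_k)/f(0)$ | $\phi_k^\top$ | $\psi_k^\top$ |
|---|---|---|---|---|
| 15 | 6 | $e^{-9}$ | $[0,15]$ | $[20/133,\ 15]$ |
| 11 | 2 | $e^{-1}$ | $[6,11]$ | $[790/133,\ 5]$ |
| 2 | 0 | $1$ | $[2,2]$ | $[-50/133,\ 0]$ |

Hence
$$
\frac{3H}{f(0)}\approx\begin{bmatrix}12.359&11.036\\23.285&20.261\end{bmatrix},
$$
with determinant about $-6.57$. The input is repelling. Although the system is SPR, the probability of convergence to $\theta$ is zero for every step size and initial estimate.

### 5.2 The case $D=1-0.01(z+z^2)$

This example shows that the circle-type bound $K(\mu)$ can be strictly smaller than $\kappa_*$. Put $t=0.01$. Since $D(e^{i\pi/3})=1-i\sqrt3\,t$, we have $\mu^2\ge3t^2/(1+3t^2)$. Thus $K(\mu)<4/\mu^2<13338$.

To bound $\kappa_*$, it suffices by (2) to consider $w_k\in\{1,\kappa\}$. With $v_k=\sqrt{w_k}\,x_k$,
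$$
\langle x,x\rangle_w=\|v\|^2-t\sum_{i=1}^2\sum_k\sqrt{w_k/w_{k-i}}\;v_kv_{k-i}.
$$
Join $k-i$ to $k$ when $w_k/w_{k-i}=\kappa$. Every vertex has degree at most two. If $k$ is joined to both $k+1$ and $k+2$, then $k+2$ has degree one, and the same holds with time reversed. So the components are paths with at most four vertices, and the adjacency matrix has norm at most $(1+\sqrt5)/2$.

The remaining terms have modulus at most $2t\|v\|^2$ in total. Therefore
$$
\langle x,x\rangle_w\ge\big(1-2t-t\sqrt\kappa\,(1+\sqrt5)/4\big)\|v\|^2,
$$
which gives $\kappa_*>14600$.

## 6 Conclusions

The variation of the noise density that algorithm (3) can tolerate is $\kappa_*$. The excitation level affects the required step size but not this boundary. The ratio $f_M/f_m$, on the other hand, cannot be removed from the convergence condition for any system with a pole.

Three questions remain open: the boundary case $f_M/f_m=\kappa_*$, a closed form for $\kappa_*$ when $p\ge2$, and the exact boundary for a prescribed noise law when $p+q\le T_0$.

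## Appendix

### A Proof of Lemma 3

*Lower bound.* Suppose that $\|1-cD\|_\infty\le t<1$, and put $\rho=\sqrt{1-t^2}$. Expanding $\|x-cDx\|^2\le t^2\|x\|^2$ gives
$$
2c(W_+-W_-)\ge\rho^2\|x\|^2+c^2\|Dx\|^2\ge2c\rho\|x\|\|Dx\|\ge2c\rho(W_++W_-).
$$
So $\kappa_*\ge(1+\rho)/(1-\rho)=K(t)$. This is the standard conic-sector argument behind circle criteria.

If $D$ is SPR, then $\nu<1$, and its values on the unit circle lie in the disc with centre $(1+\nu^2)/(1-\nu^2)$ and radius $2\nu/(1-\nu^2)$. Hence $\mu\le2\nu/(1+\nu^2)$, and $\kappa_*\ge K(\mu)\ge\nu^{-2}>1$.

*Upper bound.* Suppose that $\kappa_*>1$, and put $\rho=(\kappa_*-1)/(\kappa_*+1)$. Apply (2) to real and imaginary parts. This gives $\operatorname{Re}\sum w_k\bar x_k(Dx)_k\ge0$ for complex $x$ and $w_k\in[1-\rho,1+\rho]$.

Let $\omega_k$ be independent fair signs, $|\zeta|=1$ and $t\in\mathbb C$. Take $w_k=1+\rho\omega_k$. Take $x_k=\zeta^{-k}(1+t\omega_k)$ for $1\le k\le N$, and $x_k=0$ otherwise. For $p<k\le N$,
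$$
E[w_k\bar x_k(Dx)_k]=D(\zeta)+|t|^2+\rho\big(\bar tD(\zeta)+t\big).
$$
Choose $t=-\rho(1+D(\zeta))/2$ and let $N\to\infty$. We obtain $4\operatorname{Re}D(\zeta)\ge\rho^2|1+D(\zeta)|^2$. This forces SPR. It also gives $\nu^2\le1-\rho^2$, that is, $\kappa_*\le K(\nu)$.

*One pole.* Here $\mu\le|a_1|$, so $\kappa_*\ge K(|a_1|)$. For $0<\rho<1$ and real $t$, take $w_k=1+\rho(-1)^k$ and $x_k=(\operatorname{sgn}a_1)^k(1+t(-1)^k)$ on $1\le k\le N$. Then
$$
N^{-1}\langle x,x\rangle_w\to(1-|a_1|)+2\rho t+(1+|a_1|)t^2 .
$$
The limit is negative for some $t$ when $\rho^2>1-a_1^2$, that is, when $(1+\rho)/(1-\rho)>K(|a_1|)$. ∎

### B Proof of Lemma 4

The estimates are deterministic functions of the independent bits $s_k$. The output approaches its steady state exponentially. By Kakutani's (1948) theorem on product measures, the law of the bits is equivalent to their steady-state law. We prove (ii) by showing that $P(\liminf\|e_k\|>0)>0$, so in both parts we may assume that $y_k$ is periodic.

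Put $w_k=f(C-y_k)$ and $G=-\gamma H$. Split $\mathbb R^n=E^+\oplus E^-$ into the invariant subspaces of $G$ belonging to eigenvalues with positive and nonpositive real parts. Then $E^+\ne\{0\}$. Choose $\beta>0$ and inner products on the two subspaces such that
$$
(x,Gx)\ge3\beta|x|^2\ \text{ on }E^+,\qquad (x,Gx)\le\tfrac12\beta|x|^2\ \text{ on }E^-. \tag{12}
$$
For $x=x^++x^-$, put $|x|=\max(|x^+|,|x^-|)$.

**Part (i).** We show that if convergence had positive probability, there would be two convergent runs differing in one late bit. We then show that such runs must separate.

Let $\Psi_k$ be the $n\times n$ matrix with rows $\psi_{k-1}^\top,\dots,\psi_{k-p}^\top,0,\dots,0$. Put
$$
G_k=\gamma\big[(F_k-s_k)\Psi_k-w_k\phi_k\psi_k^\top\big],\qquad R_k=\sum_{i>k}\frac{G_i-G}i .
$$
The series converges almost surely, since $G_i-G$ is the sum of a bounded independent centred term and a periodic term of mean zero.

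Suppose that $P(e_k\to0)>0$. On that event, $\tilde y_k\to0$ by (5) and Lemma 1. By Egorov's theorem, there is a set $\mathcal S$ of bit sequences, of positive probability, on which $e_k$, $\tilde y_k$ and $R_k$ tend to zero uniformly.

*Step 1: flipping one bit.* Let $\pi_j$ flip bit $j$. The $F_j$ are bounded away from $0$ and $1$, so $P(\pi_j\mathcal A)\le cP(\mathcal A)$ for all events $\mathcal A$ and all $j$. Choose an event $\mathcal Z$ depending on finitely many bits with $P(\mathcal S\triangle\mathcal Z)<P(\mathcal S)/(1+c)$.

For large $j$ we have $\pi_j\mathcal Z=\mathcal Z$, and so $P(\mathcal S\triangle\pi_j\mathcal S)<P(\mathcal S)$. Thus, for every large $j$, the set $\mathcal S$ contains two sequences differing exactly at time $j$.

*Step 2: the difference of the runs.* Mark the second run by primes. Put
$$
v_k=\hat\theta_k'-\hat\theta_k,\qquad h_k=\hat y_k'-\hat y_k,\qquad m_k=\max_{j\le i\le k}|v_i|.
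$$
Both differences vanish before time $j$. Below, $o(1)$ refers to $j\to\infty$, uniformly in $k\ge j$.

For large $j$, all estimates from time $j$ on are interior points of $\Theta$, so the projection is inactive. Hence $v_j=\pm\frac\gamma j(\phi_j+o(1))$, and
$$
h_k=\sum_i(\hat a_i^k)'h_{k-i}+\hat\phi_k^\top v_k\qquad(k\ge j),
$$
$$
v_k-v_{k-1}=\frac\gamma k\big[(\hat\phi_k'-\hat\phi_k)(\hat F_k'-s_k)+\hat\phi_k(\hat F_k'-\hat F_k)\big]\qquad(k>j). \tag{13}
$$
Lemma 1 gives $h_k=O(m_k)$. It follows that $v_k-v_{k-1}=O(m_{k-1}/k)$ for $k>j$, and that $(Dh)_k=\phi_k^\top v_k+o(1)m_k$. Convolving with the exponentially decaying impulse response of $1/D$ gives
$$
h_k=\psi_k^\top v_k+\big(o(1)+O(\lambda^{k-j})\big)m_k .
$$
Consequently, up to errors of size $(o(1)+O(\lambda^{k-j}))m_{k-1}$,
$$
\hat\phi_k'-\hat\phi_k=\Psi_kv_{k-1},\qquad
\hat F_k'-\hat F_k=-w_k\psi_k^\top v_{k-1}.
$$
The second formula uses the mean value theorem, continuity of $f$, and $\psi_k=\sum_ia_i\psi_{k-i}+\phi_k$.

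So (13) says that $k(v_k-v_{k-1})=G_kv_{k-1}$ up to an error of the same size. Set $x_k=(I+R_k)v_k$ and $\bar m_k=\max_{j\le i\le k}|x_i|$. Since $R_k=o(1)$ and $R_k-R_{k-1}=-(G_k-G)/k$, we obtain
$$
x_k=\Big(I+\frac Gk\Big)x_{k-1}+\frac{r_k}k,\qquad |r_k|\le\big(o(1)+O(\lambda^{k-j})\big)\bar m_{k-1}. \tag{14}
$$

*Step 3: growth.* By Lemma 2, the $\phi_j$ span $\mathbb R^n$. Take $j$ in a residue class modulo $T$ on which $\phi_j^+\ne0$, and write $|\phi_j^+|=2\tau|\phi_j|$, where $0<\tau\le1/2$.

Fix $\ell$ such that, for all large $j$, $|r_k|\le\beta\tau\bar m_{k-1}$ whenever $k>j+\ell$. During the first $\ell$ steps, $x_k$ changes by $O(\ell/j)|x_j|$. For large $j$, the inequality $|x_k^+|\ge\tau\bar m_k>0$ therefore holds at $k=j+\ell$.

If it holds at time $k-1\ge j+\ell$, then (12) and (14) give
$$
|x_k^+|\ge(1+2\beta/k)|x_{k-1}^+|,\qquad |x_k^-|\le(1+2\beta/k)\bar m_{k-1}.
$$
So it holds at time $k$ as well. Hence $|x_k^+|\to\infty$, which contradicts the convergence of both runs.

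**Part (ii).** Let $\Theta$ have radius $\varepsilon$, and put $Q(x)=|x^+|^2-|x^-|^2$. By (12), there is $\beta'>0$ such that
$$
\nabla Q(x)^\top Gx\ge2\beta'\|x\|^2\quad\text{whenever }Q(x)\ge0 .
$$

*Step 1: a region that retains the estimate.* Remark 1, (4) and (8) give, for all bit sequences,
$$
\hat\phi_k=\phi_k+O(\varepsilon+1/k),\qquad
\tilde y_k=\psi_k^\top e_{k-1}+O(\varepsilon\|e_{k-1}\|+1/k).
$$
The error before projection is therefore
$$
e_k^\circ=e_{k-1}+\frac\gamma k\big[-w_k\phi_k\psi_k^\top e_{k-1}+\hat\phi_k(F_k-s_k)+r_k\big].
$$
Here $\|r_k\|\le\epsilon'\|e_{k-1}\|+O(1/k)$, and $\epsilon'\to0$ as $\varepsilon\to0$. Fix $\varepsilon$ small enough. When $Q(e_{k-1})\ge0$, we get
$$
Q(e_k^\circ)\ge Q(e_{k-1})+\frac{\beta'}k\|e_{k-1}\|^2+\zeta_k,
$$
where
$$
\zeta_k=\frac\gamma k\nabla Q(e_{k-1})^\top\big[(H-w_k\phi_k\psi_k^\top)e_{k-1}+\hat\phi_k(F_k-s_k)\big]-\frac c{k^2}.
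$$

The projection is radial. If it is active, then $\|e_{k-1}\|\ge\varepsilon-O(1/k)$, and it lowers $Q$ by at most $cQ(e_{k-1})/(\varepsilon k)+O(k^{-2})$. So, for small $c_0>0$ and after enlarging the constant in $\zeta_k$,
$$
Q(e_k)\ge Q(e_{k-1})+\zeta_k\quad\text{whenever }0\le Q(e_{k-1})\le3c_0. \tag{15}
$$

Over any interval after a time $k_1$, the periodic part of $\zeta_k$ sums to $O(1/k_1)$, because its coefficient has mean zero and $e_k-e_{k-1}=O(1/k)$. The martingale part has total variance $O(1/k_1)$. By Doob's inequality, for large $k_1$ and any first $k_1$ bits, all such interval sums of $\zeta_k$ have modulus at most $c_0$ with conditional probability at least $1/2$.

For large $k_1$, single steps also change $Q$ by less than $c_0$. On the event just described, $Q(e_{k_1})\ge3c_0$ then implies $Q(e_k)\ge c_0$ for all $k\ge k_1$, by applying (15) to each excursion below $3c_0$.

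*Step 2: reaching the region.* Take $e_*\in E^+$ with $\|e_*\|=\varepsilon$, and take $c_0$ so small that $Q(e_*)>3c_0$. Since $\hat F_k$ is bounded away from $0$ and $1$, the bits can be chosen successively so that
$$
\|e_k-e_*\|^2\le\|e_{k-1}-e_*\|^2-\frac ck\big|\hat\phi_k^\top(e_{k-1}-e_*)\big|+O(k^{-2})
$$
with $c>0$. For small $\varepsilon$ and large $k$, any $T$ consecutive $\hat\phi_k$ span $\mathbb R^n$ uniformly. Hence $\|e_k-e_*\|$ converges and $\sum_k\|e_k-e_*\|/k<\infty$. So $e_k\to e_*$ along this bit sequence.

Every finite bit string has positive probability. With Step 1, this gives $P(\liminf\|e_k\|>0)>0$. Fatou's lemma completes the proof. ∎

### C Proof of Lemma 5

The matrix $M_m(x)$ is continuous in $x\in\ell^2(\mathbb Z)$. The sequences $V\xi$ with $\xi$ finitely supported are dense in $\ell^2$, since $V$ is nonzero almost everywhere on the unit circle. For each $m$ it is therefore enough to treat $V=1$.

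The case $m=1$ is the hypothesis. Suppose the lemma holds for $m-1$. Apply it with $V=\Delta$ to obtain a finitely supported $x$ with $\det M_{m-1}(\Delta x)<0$. This matrix is the lower right block of $M_m(x)$.

Far from the support of $x$, add a plateau of $N$ consecutive values $t/\sqrt N$. The matrices of the two pieces add. Differences of the plateau are supported at a bounded number of points near its ends. Its matrix thus tends, as $N\to\infty$, to $t^2\bar wD(1)$ in the upper left entry and to zero elsewhere, where $\bar w$ is the mean of $w$. The determinant of the sum tends to
$$
\det M_m(x)+t^2\bar wD(1)\det M_{m-1}(\Delta x).
$$
Assumption 1 gives $D(1)>0$, so this is negative for large $t$. Fix such a $t$ and take $N$ large. ∎
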